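\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{When Does a Larger Critic Learn the Optimal Feedback?\\ Convergence and Divergence in Data-Assisted Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a polynomial critic, trained on exact optimal demonstrations, yields the optimal feedback as its degree $d$ grows. We consider real-analytic control-affine plants of dimension $n\ge2$, with a stabilizable linearization and a finite, radially unbounded value function. We first prove that the value function is analytic along every optimal trajectory after its initial instant. We then show that the least-squares critic gives an exponentially stabilizing feedback with excess cost $O(e^{-cd})$ from states whose optimal trajectories stay in a densely sampled region. The data must stay away from the singularities of the value function, but no differentiability is assumed, and $O(d^{n-1})$ recorded arcs suffice. Both the region and the number of arcs are sharp, even for differentiable value functions. Near a state whose optimal trajectory leaves the sampled region, an arbitrarily small analytic perturbation of the problem makes the cost of the learned feedback grow exponentially in $d$. For suitably separated samples on $o(d^{n-1})$ arcs, such a perturbation makes the feedback diverge on every open set. In both cases the approximation error of the basis tends to zero, and the usual richness condition on the data does not prevent the failure.
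\end{abstract}
\end{frontmatter}

\section{Introduction}
Continuous-time reinforcement learning seeks optimal feedback laws for nonlinear plants by fitting a critic to the Hamilton-Jacobi-Bellman (HJB) equation and deriving an actor from it \cite{VL,KWD}. Following concurrent learning \cite{CJ}, many designs replace persistence of excitation by a rank condition on recorded data. Ochoa and Poveda \cite{OP} take these data to be demonstrations of the optimal policy, and accelerate the training with momentum and resets.

The resulting guarantees concern a critic of fixed size. They give an ultimate bound in terms of the approximation error of the basis, and universal approximation is invoked to make that error small. However, the gain multiplying the error depends on the richness of the data, which deteriorates as the basis grows. The guarantees therefore do not say whether a larger critic produces a better controller. They also assume a differentiable value function, which fails already for the pendulum \cite{HY}.

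In this paper, we answer this question for analytic plants and polynomial critics of degree $d$:
\begin{itemize}
\item Optimal trajectories leave the singularities of the value function instantly and never return. In particular, a differentiable value function is analytic (Theorem \ref{t:reg}).
\item If the data avoid these singularities, the least-squares actor converges geometrically on states whose \emph{entire optimal trajectory} lies in a densely sampled region (Theorem \ref{t:conv}). In dimension $n$, a record of $O(d^{n-1})$ arcs is enough.
\item Among problems with differentiable value functions, neither requirement can be dropped. If a trajectory leaves the sampled region, or if separated samples come from $o(d^{n-1})$ arcs, the actor diverges after an arbitrarily small analytic perturbation of the problem (Theorems \ref{t:gap} and \ref{t:short}).
\item For differentiable value functions, a degree-dependent penalty restores convergence beyond the sampled region (Theorem \ref{t:ridge}).
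\end{itemize}

The closest earlier results are the convergence theorems for Galerkin and least-squares policy evaluation in \cite{BSW} and \cite{AL}. They assume smooth solutions, together with further hypotheses on the expansions involved. The role of forward-invariant domains in policy iteration is discussed in \cite{EH}, and smooth near-optimal feedback laws for nonsmooth value functions are constructed in \cite{KV}. Recently, \cite{LY} showed that residual minimization with fixed, misspecified features can select a poor policy in a finite decision process, and \cite{HKZ} used residuals to select polynomial bases and data. To our knowledge, neither the region of convergence of a growing critic nor the length of record that it needs had been identified.

Several of our tools are classical. Theorem \ref{t:reg} extends facts known for strictly convex Hamiltonians \cite{CS} to underactuated regulators. It uses Jacobi's argument, and it uses analyticity as is done for abnormal subarcs in sub-Riemannian geometry \cite{ABR}. The divergence is a relative of the Runge phenomenon and of the instability of extrapolation \cite{PTK,DT}. Lemma \ref{l:ball} is a sampling inequality in the spirit of \cite{RZ}. We also use the converse HJB method \cite{NP}, the auxiliary polynomials of transcendence theory (see \cite{CP}), and Tikhonov--Miller regularization \cite{Mi}.

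Section \ref{s:pre} collects notation and tools, and Section \ref{s:prob} states the control problem and the regularity theorem. Sections \ref{s:critic} and \ref{s:actor} treat convergence and divergence, and Section \ref{s:ridge} introduces the penalized critic. Section \ref{s:ex} applies the results to a double integrator. The proofs are in the Appendices.

\section{Preliminaries}\label{s:pre}
\noindent\textbf{Notation:} We write $\B$ for the closed unit ball of $\R^n$, $\|q\|_U=\sup_U|q|$, and $\osc_Uq=\sup_Uq-\inf_Uq$. Analytic means real-analytic, and a holomorphic extension keeps the name of the function. For complex vectors, $z\cdot z=\sum_iz_i^2$. A function has a \emph{double zero} if it and its gradient vanish at the origin. The real polynomials of degree at most $d$ with a double zero form the space $\cP_d$, of dimension $l_d=\binom{d+n}{n}-n-1$. A set is $h$-separated if its points are at mutual distances at least $h$. The positive constants $c,C$ may change between lines. They never depend on $d$, but they may depend on the problem, including $n$, and on the fixed sets under discussion.

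\medskip\noindent\textbf{Polynomial Approximation:} We use three standard facts \cite{Si,Ra}.
\begin{itemize}
\item[(F1)] \emph{Growth and Markov inequalities.} If $U$ is a real ball or cube and $q$ has degree at most $d$, then $|q(z)|\le(C(1+|z|))^d\|q\|_U$ on $\mathbb C^n$, and $\|\nabla q\|_U\le Cd^2\|q\|_U$.
\item[(F2)] \emph{Bernstein--Walsh--Siciak theorem.} A function that is analytic near a compact subset of $\R^n$ has polynomial approximants of degree at most $d$ with error $Ce^{-cd}$ on a fixed complex neighborhood of that set. For cubes there is a quantitative form. Let $W$ be holomorphic and bounded by $M$ within complex distance $\delta\le1$ of $[-4R,4R]^n$. Then its Chebyshev series, truncated at total degree $d$, approximates $W$ and $\nabla W$ within $C_\delta Me^{-c\delta d}$ on
\[
D_\delta=\{z:\ |\re z|\le3R,\ |\im z|\le c\delta\},
\]
where $c$ depends only on $n$ and $R$. If the set contains the origin and the function has a double zero, subtracting an affine function puts the approximants in $\cP_d$.
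\item[(F3)] \emph{Two-constants theorem.} Let $w$ be holomorphic on a planar domain, with $|w|\le M$ throughout and $|w|\le\varepsilon$ on a boundary arc. Then $|w(\zeta)|\le\varepsilon^{\omega}M^{1-\omega}$, where $\omega$ is the harmonic measure of the arc at $\zeta$.
\end{itemize}

\section{Problem Statement}\label{s:prob}
Consider the plant and the cost
\begin{equation}\label{e:plant}
\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty\big(Q(x)+|u|^2\big)\,dt,
\end{equation}
where $x\in\R^n$, $n\ge2$, and $u\in\R^m$. A general positive definite input weight can be absorbed in $g$. The cost is infinite if the solution is not defined for all $t\ge0$. The value function $V^*(x_0)$ is the infimum of $J(x_0,u)$ over square-integrable inputs.

\begin{assumption}\label{a:plant}
The maps $f,g,Q$ are analytic on $\R^n$, with $f(0)=0$, $g(0)\ne0$, $Q(0)=0$, and $Q(x)\ge q_0|x|^2$ for some $q_0>0$. The pair $(Df(0),g(0))$ is stabilizable. The function $V^*$ is finite and radially unbounded.
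\end{assumption}

Let $\cR$ be the open set of points near which $V^*$ is analytic.

\begin{theorem}\label{t:reg}
Under Assumption \ref{a:plant}, optimal controls exist, $0\in\cR$, and the following hold.
\begin{itemize}
\item[(a)] Every optimal trajectory lies in $\cR$ for all $t>0$.
\item[(b)] The complement of $\cR$ has measure zero, and it is the closure of the set where $V^*$ is not differentiable. In particular, if $V^*$ is differentiable on $\R^n$, then it is analytic on $\R^n$.
\item[(c)] For each $t_0>0$, the states visited at times $t\ge t_0$ by the optimal trajectories from a compact set lie in a compact subset of $\cR$.
\end{itemize}
\end{theorem}

On $\cR$ we define the optimal feedback, the optimal closed loop, its running cost, and the derivative along it:
\[
u^*=-\tfrac12g^\top\nabla V^*,\qquad F=f+gu^*,\qquad \ell^*=Q+|u^*|^2,\qquad \cL q=F\cdot\nabla q .
\]
The flow $\varphi_t$ of $F$ consists of the optimal trajectories. It maps $\cR$ into itself for $t\ge0$, and $DF(0)$ is Hurwitz. The HJB equation reads $\cL V^*=-\ell^*$, or equivalently
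\begin{equation}\label{e:square}
\nabla V^*\cdot(f+gu)+Q+|u|^2=|u-u^*|^2\qquad\text{for all }u\in\R^m .
\end{equation}

\section{Convergence of the Data-Assisted Critic}\label{s:critic}
For each $d$, we are given demonstrations $(x_k,u^*(x_k))$ on a finite set $X_d=\{x_k\}$, and weights $w_k>0$ with sum one. The critic and the actor are
\begin{equation}\label{e:ls}
V_d=\operatorname*{arg\,min}_{q\in\cP_d}\ \sum_kw_k\big(\cL q(x_k)+\ell^*(x_k)\big)^2,\qquad u_d=-\tfrac12g^\top\nabla V_d .
\end{equation}
The data are \emph{rich} if no nonzero $q\in\cP_d$ has $\cL q=0$ on $X_d$. This is the rank condition of \cite[Assumption 1]{OP}, and it makes $V_d$ unique.

\begin{remark}
The sum in \eqref{e:ls} is the recorded-data error of \cite{OP}. The real-time regressor of that paper vanishes at $x=0$ for a basis of $\cP_d$. Hence \eqref{e:ls} gives the only weights at which its closed loop can rest with $x=0$. Momentum and resets affect the speed of training, but not these weights.
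\end{remark}

\begin{assumption}\label{a:data}
The sets $X_d$ lie in a fixed compact set $S\subset\cR$, and $\min_kw_k\ge e^{-o(d)}$.
\end{assumption}

By Theorem \ref{t:reg}(c), the first requirement can be met without knowing $\cR$. It is enough to start the demonstrations in a bounded set and to discard their first $t_0$ units of time. The second requirement holds for polynomially many points with equal weights. It also holds with the normalization of \cite{OP}, if the gradients of the basis are polynomially bounded on $S$.

\begin{definition}
The data \emph{$\kappa$-cover} an open set $O$ if, for all large $d$, every ball of radius $\kappa/d$ in $O$ meets $X_d$.
\end{definition}

\begin{theorem}\label{t:conv}
Let Assumptions \ref{a:plant} and \ref{a:data} hold. Let $O\subset S$ be an open neighborhood of the origin, and let $K$ be a compact set of states whose optimal trajectories are contained in $O$. There is $\kappa>0$, depending only on $F,K,O$, such that if the data $\kappa$-cover $O$, then for all large $d$ the data are rich and:
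\begin{itemize}
\item[(a)] $V_d-V^*$ and its first two derivatives are bounded by $Ce^{-cd}$ on $K$;
\item[(b)] $u_d$ makes the origin exponentially stable, with $K$ in its region of attraction;
\item[(c)] $J(x,u_d)\le(1+Ce^{-cd})V^*(x)$ for all $x\in K$.
\end{itemize}
\end{theorem}

Thus the state converges to the origin itself, with no residual set. To measure the length of the record, call a piece of optimal trajectory of duration at most one an \emph{arc}.

\begin{corollary}\label{c:arcs}
Under Assumption \ref{a:plant}, let $K\subset\cR$ be compact. Then conclusions (a)--(c) hold for suitable $(c/d)$-separated sets of $O(l_d)$ demonstrations lying on $O(d^{n-1})$ arcs. The set $K$ can fill all but an arbitrarily small part of the volume of any given ball.
\end{corollary}

\section{Divergence of the Actor}\label{s:actor}
We now show that the region in Theorem \ref{t:conv} and the number of arcs in Corollary \ref{c:arcs} cannot be improved. We grant the usual hypothesis that $V^*$ is differentiable, so that $\cR=\R^n$. We also allow other ways of fitting the data.

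\begin{definition}
An \emph{exact linear critic} is a sequence of linear maps $\cT_d:\R^{X_d}\to\cP_d$, defined for all large $d$, such that $\cT_d(-\cL q)=q$ for all $q\in\cP_d$. Here a function is identified with its samples. The outputs are $V_d=\cT_d\ell^*$ and $u_d=-\frac12g^\top\nabla V_d$.
\end{definition}

Least squares on rich data is an example. So are collocation and the sampled Galerkin method, whenever their matrices are invertible. An exact critic recovers a polynomial $V^*$, as in the benchmark of \cite{OP}, so it cannot fail on every problem. We show that it fails arbitrarily close to every problem.

\begin{definition}
A \emph{deformation} of $(f,g,Q)$ is a family $(f_s,g_s,Q_s)$, with $s$ near zero in a finite-dimensional space, that is jointly analytic in $(s,x)$ and equals $(f,g,Q)$ at $s=0$. Each member must satisfy Assumption \ref{a:plant}, have an analytic value function, and have the same optimal closed loop $F$.
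\end{definition}

A deformation preserves the optimal trajectories, the regressors and the richness of the data, so the same maps $\cT_d$ apply to all its members. By (F2), each member's value function is approximated by $\cP_d$ at a geometric rate, with its gradient, on every compact set. Below, $u_d$ and $J$ refer to the member with parameter $s$. To keep the state cost unchanged, for instance quadratic, we will use the condition
\begin{equation}\label{e:nd}
|u^*(x_k)|\ge e^{-o(d)}|x_k|\quad\text{uniformly on }X_d .
\end{equation}

\begin{theorem}\label{t:gap}
Let Assumption \ref{a:plant} hold with $V^*$ differentiable, and let the sets $X_d$ lie in a compact set $S$. Let $\cT_d$ be an exact linear critic such that
\begin{equation}\label{e:sens}
\|\cT_dy\|_{\B}\le C^d\max_k|y_k| .
\end{equation}
Let $U$ be an open ball containing a state whose optimal trajectory is not contained in $S$. Then there is a deformation such that, for almost every $s$ and all large $d$,
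\[
\|u_d\|_U\ge e^{cd}\qquad\text{and}\qquad\int_UJ(x,u_d)\,dx\ge e^{cd}.
\]
If the sets $X_d$ are $(a/d)$-separated for some $a>0$ and satisfy \eqref{e:nd}, one can take $Q_s=Q$.
\end{theorem}

The ball $U$ may lie inside $S$, and the first assertion places no limit on the number of demonstrations. The least-squares critic satisfies \eqref{e:sens} under the hypotheses of Theorem \ref{t:conv}, even with $K=\{0\}$; see Lemma \ref{l:stab}. Suppose, then, that $0$ is interior to $S$ and that the data fill $S$ with mesh $o(1/d)$. The two theorems together decide whether convergence can be guaranteed near each state, except when its optimal trajectory touches the boundary of $S$ without leaving $S$.

\begin{theorem}\label{t:short}
Let Assumption \ref{a:plant} hold with $V^*$ differentiable. Suppose that $X_d$ lies on $M_d=o(d^{n-1})$ arcs contained in a fixed compact set, and is $(aM_d/l_d)$-separated for some $a>0$. Then, for every exact linear critic, there are a deformation and $c>0$ such that, for almost every $s$, every open ball $U$, and all large $d$,
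\[
\|u_d\|_U\ge\exp(c\,l_d/M_d).
\]
If \eqref{e:nd} holds, one can take $Q_s=Q$.
\end{theorem}

The separation is of the order obtained by spreading $O(l_d)$ samples evenly over $M_d$ curves of unit length. For a fixed record, the actor therefore grows exponentially in the number of basis functions, although the data may be rich at every degree.

\begin{remark}
These theorems do not contradict the bounds of \cite{OP}, which concern a fixed basis. They show that a vanishing approximation error, together with richness, does not imply a vanishing error in the learned controller.
\end{remark}

\section{Convergence Beyond the Sampled Region}\label{s:ridge}
The failure in Theorem \ref{t:gap} can be avoided by giving up exactness. Fix a cube $[-R,R]^n\supset S$. Let $q_\alpha$ be the tensor Chebyshev coefficients of $q$ on this cube, and set $\|q\|_\gamma^2=\sum_\alpha e^{2\gamma|\alpha|}q_\alpha^2$, where $|\alpha|$ is the total degree. Replace the critic in \eqref{e:ls} by
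\begin{equation}\label{e:ridge}
V_d=\operatorname*{arg\,min}_{q\in\cP_d}\ \sum_kw_k\big(\cL q(x_k)+\ell^*(x_k)\big)^2+e^{-2\gamma d}\|q\|_\gamma^2 .
\end{equation}

\begin{theorem}\label{t:ridge}
Let Assumptions \ref{a:plant} and \ref{a:data} hold with $V^*$ differentiable. Let $O\subset S$ be any open neighborhood of the origin, and let $K$ be a compact set of states whose optimal trajectories are contained in $(-R,R)^n$. There are $\kappa,\gamma_0>0$ such that, if the data $\kappa$-cover $O$ and $0<\gamma\le\gamma_0$, then the critic \eqref{e:ridge} satisfies conclusions (a)--(c) of Theorem \ref{t:conv} for all large $d$.
\end{theorem}

The objective is still a strongly convex quadratic, so it remains suited to momentum-based training. The result rests on analytic continuation: it uses exact data, and its rate $c$ can be very small.

\section{Example}\label{s:ex}
Take $\dot x_1=x_2$, $\dot x_2=u$ and $Q=x_1^2+3x_2^2$. Then
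\[
V^*=\sqrt5\,x_1^2+2x_1x_2+\sqrt5\,x_2^2,\qquad u^*=-x_1-\sqrt5\,x_2 .
\]

First, sample $S=[-1,1]^2$ with equal weights on the grid of spacing $1/(Ad)$, where $A$ is a large fixed integer. Condition \eqref{e:nd} holds because $|i+\sqrt5j|\,|i-\sqrt5j|\ge1$ for integers $(i,j)\ne(0,0)$. Trajectories from states near $(1,1)$ leave the square, since $\dot x_1=x_2$. Hence there are analytic plants arbitrarily close to the double integrator, with the same quadratic cost, on which $u_d$ behaves in two opposite ways. It is exponentially close to optimal near the origin, while its average cost over the training square grows exponentially. The equation $\dot x_1=x_2$ prevents a box centered at the origin from being invariant under any feedback, so the same obstruction is present in mechanical plants generally.

Second, take $l_d$ samples, equally spaced in time, from one fixed arc that avoids the eigenlines of $F$ and the line $u^*=0$. The eigenvalues $(-\sqrt5\pm1)/2$ have an irrational ratio. For nonzero $q\in\cP_d$, the restriction of $\cL q$ to the arc is therefore a nontrivial combination of $l_d$ distinct real exponentials, and it has fewer than $l_d$ zeros. Thus the data are rich for every $d$. Nevertheless, Theorem \ref{t:short} gives nearby plants, with the same cost, for which $\|u_d\|_U\ge e^{cd^2}$ on every ball $U$ once $d$ is large.

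\section{Conclusions}
For analytic plants and exact demonstrations, the convergence of a polynomial least-squares critic is governed by the geometry of the data, which the rank condition does not capture. To guarantee convergence, the data must cover the whole optimal future of the states of interest. With separated samples, this takes a record of order $d^{n-1}$ arcs. Differentiability of the value function, in contrast, is not needed. Noisy demonstrations, critics that are nonlinear in their weights, and data generated by the actor itself are not treated here.

\appendix
\section{Proof of Theorem \ref{t:reg}}
\subsection{Reduction to a Finite Horizon}
Let $H(x,p)=p\cdot f-\frac14|g^\top p|^2+Q$, and let $\Phi_t$ be its Hamiltonian flow. The linearization is stabilizable and $D^2Q(0)\succ0$. By the local theorem of Lukes \cite{Lu}, the equation $H(x,\nabla W)=0$ therefore has an analytic solution $W$ near the origin, with a double zero, with $D^2W(0)\succ0$, and with a Hurwitz closed-loop linearization. Its feedback has cost $W$, so $V^*\le W$ near the origin.

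A trajectory of cost at most $M$ stays in the bounded set $\{V^*\le M\}$. On this set, $|\frac{d}{dt}|x|^2|\le C(Q+|u|^2)$. Hence
\begin{equation}\label{e:bound}
|x(t)|^2\le|x(0)|^2+CJ(x(0),u),\qquad x(t)\to0 .
\end{equation}
From a small open ball $B_0$ about the origin, any trajectory of cost at most $W(x(0))$ thus stays in the domain of $W$. Integrating \eqref{e:square}, written for $W$, shows that its cost is at least $W(x(0))$. So $V^*=W$ on $B_0$.

For any initial state, a minimizing sequence has inputs bounded in $L^2$, and states that are bounded and equicontinuous. The plant is affine in $u$ and the cost is convex in $u$, so a weak limit of the inputs is optimal.

Let $u$ be optimal from $x$, and suppose that $x(T)\in B_0$. Then $u$ is a local minimizer of
\[
J_T(x,u)=\int_0^T(Q+|u|^2)\,dt+W(x(T)).
\]
The endpoint is free, so stationarity gives
\begin{equation}\label{e:ext}
(x(t),p(t))=\Phi_{t-T}(\xi,\nabla W(\xi)),\quad\xi=x(T),\quad u=-\tfrac12g^\top p,\quad p(0)=\nabla_xJ_T(x,u).
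\end{equation}
Moreover, $V^*\le J_T(\cdot,u)$ near $x$, with equality at $x$. In particular, $V^*$ is locally bounded.

Now let $x$ range over a compact set. Since $Q\ge q_0|x|^2$, every optimal trajectory visits any given ball about the origin within a uniform time. By \eqref{e:bound}, there is a single $T$ after which all of them stay in $\frac12B_0$. The states and $\int_0^T|u|$ are uniformly bounded. Gronwall's inequality then bounds $p(t)$, and bounds the gradient of $J_T(\cdot,u)$ on a neighborhood of $x$ of uniform size. It follows that $V^*$ is locally Lipschitz, and that the optimal extremals \eqref{e:ext} from a compact set form a compact set. Where $V^*$ is differentiable, we have $p(0)=\nabla V^*(x)$, so the optimal extremal is unique and $H(x,\nabla V^*(x))=0$.

Let $Y(\xi)$ be the initial state of the extremal \eqref{e:ext}, and let $\Sigma(\xi)$ be its cost. Both are analytic on an open subset of $B_0$. We obtain the following criterion:
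\begin{equation}\label{e:crit}
\text{if the optimal trajectory from $x$ is unique and $DY(\xi)$ is invertible, then $x\in\cR$.}
\end{equation}
Indeed, by compactness, optimal trajectories from nearby states end near $\xi$. Hence $V^*=\Sigma\circ Y^{-1}$ near $x$, where $Y^{-1}$ is the local inverse.

\subsection{Second-Variation Analysis}
To prove (a), let $x(\cdot)$ be optimal on $[-t_0,\infty)$ with $t_0>0$. We check \eqref{e:crit} at $x(0)$.

Any optimal trajectory from $x(0)$, appended to the initial piece on $[-t_0,0]$, gives an optimal trajectory. By \eqref{e:ext}, this trajectory is analytic in $t$. It must therefore coincide with $x(\cdot)$, which proves uniqueness.

Suppose that $DY(\xi)$ is singular. Let $\mathcal H=p\cdot(f+gu)+Q+|u|^2$, and let $A(t)=\partial_x(f+gu)$ along the trajectory. Differentiating \eqref{e:ext} along a null vector gives a solution of
\begin{equation}\label{e:jac}
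\dot y=Ay+gv,\qquad\dot\pi=-A^\top\pi-\mathcal H_{xx}y-\mathcal H_{xu}v,\qquad0=g^\top\pi+\mathcal H_{ux}y+2v,
\end{equation}
with $y(0)=0$, $y(T)\ne0$ and $\pi(T)=D^2W(\xi)y(T)$. This solution extends analytically to $[-t_0,T]$.

Consider the finite-horizon cost on $[-t_0,T]$, with fixed initial state. Its second derivative is the positive semidefinite form
\[
\mathcal B(v_1,v_2)=\int_{-t_0}^TD^2_{(x,u)}\mathcal H\big[(y_1,v_1),(y_2,v_2)\big]dt+y_1(T)^\top D^2W(\xi)y_2(T),
\]
where $\dot y_i=Ay_i+gv_i$ and $y_i(-t_0)=0$. Let $v_1$ be zero before time $0$ and equal to $v$ afterwards. Then $y_1$ is zero before time $0$ and equal to $y$ afterwards. By \eqref{e:jac}, the integrand on $[0,T]$ equals $-\frac{d}{dt}(\pi\cdot y_2)$. Hence
\[
\mathcal B(v_1,v_2)=\pi(0)\cdot y_2(0).
\]
In particular $\mathcal B(v_1,v_1)=0$. By the Cauchy--Schwarz inequality, $\pi(0)\cdot y_2(0)=0$ for every $v_2$.

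Let $\dot\eta=-A^\top\eta$ with $\eta(0)=\pi(0)$. Since $\pi(0)\cdot y_2(0)=\int_{-t_0}^0\eta^\top gv_2\,dt$, we get $g^\top\eta=0$ on $[-t_0,0]$. So $(y,v,\pi)=(0,0,\eta)$ solves \eqref{e:jac} on this interval, with the same data at time $0$ as our solution. Thus $y=0$ on $[-t_0,0]$. Analyticity gives $y(T)=0$, a contradiction. This proves (a).

For (b), the theorems of Rademacher and Sard show that \eqref{e:crit} applies almost everywhere. Next, suppose that $V^*$ is differentiable on a neighborhood of $x$. Its gradient is continuous there, by the compactness and uniqueness of the optimal extremals. Peano's theorem gives a solution of $\dot x=f-\frac12gg^\top\nabla V^*$ that arrives at $x$ after a short positive time. Along it, $V^*$ decreases at the rate of the running cost. This solution, followed by the optimal trajectory from $x$, is therefore optimal, and (a) gives $x\in\cR$.

For (c), the states at time $t_0$ form a compact set, which lies in $\cR$ by (a). Its forward orbit converges uniformly to $0\in\cR$. \qed

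\section{Proofs of Theorems \ref{t:conv} and \ref{t:ridge}}
\subsection{A Sampling Inequality for the Bellman Residual}
\begin{lemma}\label{l:ball}
Let $w$ be holomorphic near the closed complex ball of radius $2\rho$ about a real point $x_0$. Suppose that $|w|\le e^N|w(x_0)|$ on this ball, where $N\ge1$. Then $x_0+\rho\B$ contains a real ball of radius $c\rho/N$ on which $|w|\ge|w(x_0)|/2$. The constant $c$ is absolute.
\end{lemma}
\begin{proof}
Normalize so that $x_0=0$, $\rho=1$ and $|w(0)|=1$. Put $G(z)=w(z)e^{-4Nz\cdot z}$. The maximum $M\ge1$ of $|G|$ on $2\B$ is attained at some $x^*\in\frac12\B$, and $|G|\le Me^{17N}$ on the complex ball.

Fix $x\in\B$ and a real unit vector $v$. Apply (F3) to $\zeta\mapsto G(x+\zeta v)$ on the upper and lower halves of the unit disc. The semicircle has harmonic measure at most $C|\zeta|$, so $|G(x+\zeta v)|\le CM$ for $|\zeta|\le1/N$. Cauchy's estimate gives $\|\nabla G\|_{\B}\le CNM$. Hence $|w|\ge|G|\ge M/2$ at all real points within $c/N$ of $x^*$.
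\end{proof}

In the setting of Theorem \ref{t:conv}, let $K_0$ be the forward orbit of $K$ together with the origin. Let $K_1$ be the forward orbit of $K_0+\eta\B$. For small $\eta>0$, continuity of the flow and asymptotic stability show that $K_1$ is a compact, forward-invariant subset of $O$.

\begin{lemma}\label{l:stab}
There is $\kappa>0$ such that, if the data $\kappa$-cover $O$, then for all large $d$,
\begin{equation}\label{e:stab}
\|q\|_{K_1}\le C\log d\ \max_k|\cL q(x_k)|\qquad\text{for all }q\in\cP_d .
\end{equation}
Consequently, the data are rich, and under Assumption \ref{a:data} the least-squares critic satisfies \eqref{e:sens}.
\end{lemma}
\begin{proof}
Let $\|q\|_{K_1}=|q(x)|=1$, with $x\in K_1$. By (F1), $|q(y)|\le Cd^2|y|$ on $\eta\B$. Since $|\varphi_t(x)|\le Ce^{-ct}$, we have $|q(\varphi_t(x))|\le1/2$ at some time $t\le C\log d$. Therefore $|\cL q(x_0)|\ge c/\log d$ at some $x_0\in K_1$.

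By (F1), $|\cL q|\le C^d$ on a fixed complex neighborhood of $K_1$. Apply Lemma \ref{l:ball} with $N=Cd$ and a fixed small $\rho$. It gives a ball of radius $\kappa/d$ in $O$ on which $|\cL q|\ge c/(2\log d)$. This ball contains a data point, which proves \eqref{e:stab}.

For least squares, $-\cL\cT_dy$ is the weighted orthogonal projection of $y$. Hence
\begin{equation}\label{e:proj}
\|\cT_dy\|_{K_1}\le C\log d\,\big(\min_kw_k\big)^{-1/2}\max_k|y_k|\le e^{o(d)}\max_k|y_k| .
\end{equation}
Since $\eta\B\subset K_1$, (F1) gives \eqref{e:sens}.
\end{proof}

\subsection{Closed-Loop Analysis}
\begin{proof}[Proof of Theorem \ref{t:conv}]
Since $S\subset\cR$, (F2) gives $p_d\in\cP_d$ that approximate $V^*$ and its first two derivatives within $Ce^{-cd}$ on $S$. We have $V_d-p_d=\cT_d\cL(p_d-V^*)$. By \eqref{e:proj}, $\|V_d-p_d\|_{K_1}\le Ce^{-cd}$. Markov's inequality on balls of radius $\eta$ now gives (a) on the larger set $K_0+\eta\B$. Both $V_d$ and $V^*$ have a double zero, so on this set
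\[
|u_d(x)-u^*(x)|\le\varepsilon|x|,\qquad\varepsilon=Ce^{-cd}.
\]

Choose a sublevel set $\{V^*<v\}\subset\eta\B$, with $v>0$. All optimal trajectories from $K$ are inside it at some fixed time. For large $d$, Gronwall's inequality shows that the trajectories under $u_d$ stay in $K_0+\eta\B$ until that time, and are then in the same sublevel set. By \eqref{e:square},
\[
\dot V^*+Q+|u_d|^2\le\varepsilon^2|x|^2\le(\varepsilon^2/q_0)\,Q .
\]
Since $V^*$ is comparable to $|x|^2$ near the origin, this gives (b). Integration gives $(1-\varepsilon^2/q_0)J(x,u_d)\le V^*(x)$, which is (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:arcs}]
Choose an open set $O\supset K_0$ and a compact set $S\subset\cR$ whose interior contains the closure of $O$. Let $h=\kappa/(5d)$. Outside a small fixed ball about the origin, $O$ is covered by finitely many flow boxes in $S$. Each box is filled to within distance $h$ by $O(h^{1-n})$ arcs.

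For small $\rho$, the rescaled fields $F(\rho y)/\rho$ are uniformly $C^1$ and bounded away from zero on $\frac12\le|y|\le4$. So, for $\rho\ge h$, the shell $\rho\le|x|\le2\rho$ needs $O((\rho/h)^{n-1})$ arcs. Summing over $\rho=h,2h,4h,\dots$ gives $O(h^{1-n})$ arcs in total.

A maximal $h$-separated subset of these arcs has $O(h^{-n})$ points and comes within $4h$ of every point of $O$. With equal weights, it satisfies the hypotheses of Theorem \ref{t:conv}. The last assertion follows from Theorem \ref{t:reg}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ridge}]
By Theorem \ref{t:reg}(b), $V^*$ is analytic. Its Chebyshev coefficients are therefore $O(e^{-3\gamma_0|\alpha|})$ for some $\gamma_0>0$. Truncation and an affine correction give $p_d\in\cP_d$ with $\|p_d\|_\gamma\le C$ and with $C^2$ error at most $Ce^{-2\gamma d}$ on the cube.

Comparing $V_d$ with $p_d$ in \eqref{e:ridge} gives $\|V_d\|_\gamma\le C$ and $\max_k|\cL(V_d-p_d)(x_k)|\le e^{-\gamma d+o(d)}$. Lemma \ref{l:stab}, with $K=\{0\}$, then gives $|V_d-V^*|\le Ce^{-cd}$ on a fixed ball about the origin.

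The bound on $\|V_d\|_\gamma$ makes $V_d-V^*$ uniformly bounded on a fixed complex neighborhood of the cube. For $x$ in the cube, the function $\zeta\mapsto(V_d-V^*)(\zeta x)$ is thus bounded on a fixed neighborhood of $[-1,1]$, and is at most $Ce^{-cd}$ on a fixed interval about zero. By (F3), $|V_d-V^*|\le Ce^{-cd}$ on the cube. Markov's inequality for $V_d-p_d$ gives (a) on the cube. Parts (b) and (c) follow as above.
\end{proof}

\section{Proofs of Theorems \ref{t:gap} and \ref{t:short}}
\subsection{Construction of the Deformations}
Here $F$ is analytic on $\R^n$. Complex trajectories that start close to a bounded real set reach, in a fixed time, a complex neighborhood of the origin in which they decay exponentially. Cauchy's estimate then bounds $D\varphi_t$ uniformly in $t\ge0$. So, for bounded $\re z$ and small $\im z$,
\begin{equation}\label{e:tube}
|\varphi_t(z)|\le Ce^{-ct},\qquad|\im\varphi_t(z)|\le C|\im z|\qquad(t\ge0).
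\end{equation}
If $r$ is analytic with a double zero, the same is therefore true of $\cI r=\int_0^\infty r\circ\varphi_t\,dt$. Moreover, $\cL\cI r=-r$ and $\cI\ell^*=V^*$.

We use two Banach spaces of real perturbations of $\ell^*$:
\begin{itemize}
\item $E_\delta$ consists of the functions $r$ with a double zero that are holomorphic on $|\im z|<\delta$ and have finite norm $\sup|r(z)|/(1+|z|^2)$. They satisfy $|r(x)|\le C_\delta\|r\|\,|x|^2$ on $\R^n$.
\item $E'_\delta$ consists of the functions $r=|u^*|^2\sigma$, with $\sigma$ bounded and holomorphic on $|\im z|<\delta$. The norm is $\sup|\sigma|$.
\end{itemize}
Since $g(0)\ne0$ and $D^2V^*(0)\succ0$, some component $u_i^*$ is not identically zero. We fix this index $i$. The zeros of $u_i^*$ are nowhere dense.

\begin{lemma}\label{l:def}
Let $E$ be $E_\delta$ or $E'_\delta$, and let $U_1,U_2,\dots$ be closed balls on which $u_i^*$ has no zero. Suppose that, for each $j$ and all large $d$, some $r_{j,d}$ in the unit ball of $E$ satisfies $\osc_{U_j}\cT_dr_{j,d}\ge A_d>0$. Then there is a deformation such that
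\[
\|u_{d,i}\|_{U_j}\ge d^{-9}A_d
\]
for almost every $s$, every $j$, and all large $d$. If $E=E'_\delta$, then $Q_s=Q$.
\end{lemma}
\begin{proof}
\emph{One perturbation for all degrees.} Let $\lambda_{j,d}(y)$ be the difference of the values of $\cT_dy$ at two points that realize $\osc_{U_j}\cT_dr_{j,d}$. Put
\[
r=\sum_{j,d}\xi_{j,d}\,2^{-j}d^{-2}r_{j,d},
\]
where the $\xi_{j,d}$ are independent and uniform on $[-1,1]$. Conditionally on the other coefficients, the event $|\lambda_{j,d}(r)|<2^{-j}d^{-4}A_d$ has probability at most $d^{-2}$. By the Borel--Cantelli lemma, we can fix $r$ such that $|\lambda_{j,d}(r)|\ge c_jd^{-4}A_d$ for every $j$ and all large $d$. Rescale $r$ so that $|r|\le Q/2$ in the first space, or $|\sigma|\le1/2$ in the second. The same lemma shows that, for almost every $\tau\in(-1,1)$, every $j$, and all large $d$,
\begin{equation}\label{e:osc}
|\lambda_{j,d}(\ell^*+\tau r)|\ge c_jd^{-6}A_d .
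\end{equation}

\emph{A plant with this running cost.} In the first space, set $(\tilde Q,\tilde u)=(Q+\tau r,u^*)$. In the second, set $(\tilde Q,\tilde u)=(Q,u^*\sqrt{1+\tau\sigma})$. In both cases $\tilde Q+|\tilde u|^2=\ell^*+\tau r$. Let $\tilde V=V^*+\tau\cI r$. Then $\tilde V\ge V^*/2$, $D^2\tilde V(0)\succ0$, and $\nabla\tilde V\ne0$ away from the origin. Define
\[
G(x)=\int_0^1D^2\tilde V(tx)\,dt,\qquad
M(x)=\frac{(\det G)\operatorname{adj}G+x\,\nabla\tilde V^\top}{(\det G)^2+|\nabla\tilde V|^2}.
\]
The denominator never vanishes. Since $Gx=\nabla\tilde V$, we have $M\nabla\tilde V=x$. The map $b=-2\tilde u-g^\top\nabla\tilde V$ vanishes at the origin, so $b(x)=B(x)x$ with $B(x)=\int_0^1Db(tx)\,dt$. For a skew-symmetric matrix $Z$, set
\[
\tilde g=g+(BM)^\top+Z\nabla\tilde V\,e_i^\top,\qquad\tilde f=F-\tilde g\tilde u,
\]
where $e_i$ is the $i$-th coordinate vector of $\R^m$. Then $\tilde g^\top\nabla\tilde V=-2\tilde u$, and consequently
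\[
\nabla\tilde V\cdot(\tilde f+\tilde gu)+\tilde Q+|u|^2=|u-\tilde u|^2 .
\]
Every trajectory of finite cost has $\liminf_{t\to\infty}|x(t)|=0$. Integrating the identity shows that $\tilde V$ is the value function and that $F$ is the optimal closed loop. Stabilizability holds because $DF(0)$ is Hurwitz. At $s=(\tau,Z)=0$ we recover the original problem, so this family is a deformation.

\emph{From the critic to the actor.} Fix $\tau$ satisfying \eqref{e:osc}. The critic $V_d=\cT_d(\ell^*+\tau r)$ does not depend on $Z$. At some $x\in U_j$, its gradient $v$ satisfies $|v|\ge c_jd^{-6}A_d$. Write $v=\alpha\nabla\tilde V(x)+v_\perp$, with $v_\perp$ orthogonal to $\nabla\tilde V(x)$.

The number $u_{d,i}(x)$ is an affine function of $Z$. Its linear part has norm at least $c_j|v_\perp|$. Its constant part is $\alpha\tilde u_i(x)+O(|v_\perp|)$, and $|\tilde u_i|\ge c_j$ on $U_j$. So one of the two parts has size at least $c_j|v|$. Hence the set of $Z$ in the unit ball for which $|u_{d,i}(x)|<d^{-2}|v|$ has measure $O(d^{-2})$. The Borel--Cantelli lemma and Fubini's theorem complete the proof.
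\end{proof}

\begin{lemma}\label{l:peak}
Let $X_d$ be $h$-separated, and let $(\omega,E)$ be either $(|x|^2,E_\delta)$ or $(|u^*|^2,E'_\delta)$. Suppose that $q\in\cP_d$ satisfies $\osc_Uq\ge1$ on a closed ball $U$, and $|\cL q|\le\varepsilon\omega$ on $X_d$. Then some $r$ in the unit ball of $E$ satisfies
\[
\osc_U\cT_dr\ge\frac{e^{-C\delta/h}}{2\varepsilon\,|X_d|},
\]
where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
Take two points that realize $\osc_Uq$, and write the difference of the values of $\cT_dy$ at these points as $\sum_ka_ky_k$. Exactness gives $1\le\varepsilon\sum_k|a_k|\omega(x_k)$. Let $k_0$ index the largest term of this sum.

Let $\psi$ be the Fourier transform of a smooth, even probability density supported in $\B$. Then $\psi(0)=1$, $|\psi(z)|\le e^{|\im z|}$, and $\psi$ decays rapidly on $\R^n$. By separation, for large $C$ the function $\sigma(x)=\psi(C(x-x_{k_0})/h)$ satisfies $\sum_{k\ne k_0}|\sigma(x_k)|\le1/2$. Take $r=e^{-C\delta/h}\omega\sigma$.
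\end{proof}

\subsection{Trajectories That Leave the Data}
\begin{proof}[Proof of Theorem \ref{t:gap}]
The states whose trajectories are not contained in $S$ form an open set. Choose a closed ball $U_1\subset U$, centered at such a state $x_0$, on which $u_i^*$ has no zero. Let $x_1\notin S$ lie on the trajectory from $x_0$, and put $\eta=\operatorname{dist}(x_1,S)$. Choose $x_0'\ne x_0$ in $U_1$ with $V^*(x_0')=V^*(x_0)$. Since $V^*$ decreases strictly along orbits, the trajectory from $x_0'$ stays at a positive distance from $x_1$. Fix $R\ge1$ with $S\cup U\subset R\B$.

For $\beta\ge1$, let
\[
b(z)=(z\cdot z)\,e^{-\beta(z-x_1)\cdot(z-x_1)},\qquad W=\cI b .
\]
Then $W(x_0)\ge c\beta^{-1/2}$ and $W(x_0')\le Ce^{-c\beta}$, while $b(x)\le e^{-\beta\eta^2}|x|^2$ on $S$. By \eqref{e:tube}, for small $\delta$ we have $|W|\le Ce^{C\beta\delta^2}$ within complex distance $\delta$ of $[-4R,4R]^n$. So (F2) gives $q\in\cP_d$ with
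\begin{equation}\label{e:key}
|q-W|+|\nabla(q-W)|+|\cL q+b|\le C_\delta\exp\big(C\beta\delta^2-c\delta d\big)\quad\text{on }D_\delta .
\end{equation}
Here $C$ and $c$ do not depend on $\delta$ or $\beta$. The proof rests on the fact that the loss in this exponent is quadratic in $\delta$, whereas the gain is linear.

\emph{Arbitrary data.} Put $\lambda_d(y)=(\cT_dy)(x_0)-(\cT_dy)(x_0')$. By \eqref{e:sens} and (F1), there is $L>0$ with $|\lambda_d(y)|\le e^{Ld}\max_k|y_k|$. Take $\beta=(L+1)d/\eta^2$. For every sufficiently small $\delta$, the right side of \eqref{e:key} is exponentially small in $d$. Thus
\begin{equation}\label{e:jump}
q(x_0)-q(x_0')\ge c\,d^{-1/2}
\end{equation}
for large $d$, and $|\nabla q|\le C_\delta e^d$ on $D_\delta$.

The function $\cL q+b$ is small on $D_\delta$, and we now turn it into a function that is small on a whole strip. By (F2), there is a polynomial field $F_d$ of degree at most $Cd$, with $F_d(0)=0$, such that $|F_d-F|\le e^{-(L+2)d}$ on a fixed complex neighborhood of $3R\B$. The polynomial $P=F_d\cdot\nabla q$ has a double zero and satisfies
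\[
|P-\cL q|\le C_\delta e^{-(L+1)d}\ \text{ on }D_\delta,\qquad|P(z)|\le C_\delta\big(C(1+|z|)\big)^{Cd}\ \text{ on }\mathbb C^n .
\]
The second bound follows from (F1).

Let $\chi$ be the convolution of the indicator of $2R\B$ with the density $(\mu/\pi)^{n/2}e^{-\mu|x|^2}$. It is entire, and $|\chi(z)|\le e^{\mu|\im z|^2}\chi(\re z)$. On real points, $0\le\chi\le1$ and
\[
1-\chi(x)\le Ce^{-\mu R^2/2}\ \ (|x|\le R),\qquad\chi(x)\le Ce^{-\mu|x|^2/18}\ \ (|x|\ge3R).
\]
Set $r=-\chi\,(P+b)$ and $\mu=C_1d$, with $C_1$ large and independent of $\delta$. We use \eqref{e:key} where $|\re z|\le3R$, and the decay of $\chi$ elsewhere. With $\delta'$ denoting the imaginary width of $D_\delta$, this gives
\[
\|r\|_{E_{\delta'}}\le C_\delta e^{C\delta^2d}\big(e^{-c\delta d}+e^{-d}\big),\qquad\|r+\cL q\|_S\le C_\delta e^{-(L+1)d}.
\]
Now fix $\delta$ so small that the first bound decays exponentially in $d$. By the second bound, exactness and \eqref{e:jump},
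\[
\lambda_d(r)=q(x_0)-q(x_0')+O(e^{-d})\ge c\,d^{-1/2}.
\]
Normalizing $r$ gives the hypothesis of Lemma \ref{l:def} in $E_{\delta'}$, with $A_d=e^{cd}$.

\emph{Separated data and fixed $Q$.} In \eqref{e:key}, fix $\delta$ and take $\beta=\theta d$ with $\theta>0$ small. Then \eqref{e:jump} holds again. Since $\cL q+b$ has a double zero, Cauchy's estimate gives $|\cL q(x)|\le e^{-cd}|x|^2$ on $S$. After rescaling $q$ and using \eqref{e:nd}, Lemma \ref{l:peak} applies with $\omega=|u^*|^2$, $\varepsilon=e^{-cd}$, $h=a/d$ and $|X_d|=O(d^n)$. For a sufficiently small width $\delta'$, it gives the hypothesis of Lemma \ref{l:def} in $E'_{\delta'}$, with $A_d=e^{cd}$.

\emph{The cost.} In either case, for almost every $s$ and all large $d$, we have $|u_{d,i}|\ge e^{cd}$ at some point of $U_1$. By \eqref{e:sens} and (F1), $|u_{d,i}|\le C^d$ on a fixed complex neighborhood of $U_1$. Lemma \ref{l:ball} gives a ball of radius $c/d$ in $U$ on which $|u_d|\ge e^{cd}/2$. In this ball, $|\dot x|\le C|u_d|$.

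Consider a trajectory that starts in the concentric ball of half the radius. If it never leaves the larger ball, its cost is infinite. Otherwise, up to its exit time,
\[
\int|u_d|^2\,dt\ge c\,e^{cd}\int|\dot x|\,dt\ge c\,e^{cd}/d .
\]
These initial states have volume at least $cd^{-n}$. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Short Records}
\begin{proof}[Proof of Theorem \ref{t:short}]
Let $S$ be the compact set that contains the arcs. Choose $t_0>0$ such that, for every $y\in S$, the map $t\mapsto\varphi_t(y)$ is holomorphic on $|t|\le4t_0$, with $c|y|\le|\varphi_t(y)|\le C|y|$. Cut the arcs into at most $CM_d$ pieces of duration at most $t_0$.

For the initial point $y$ of each piece, require that $q(\varphi_t(y))$ vanish to order $k$ at $t=0$. These are at most $CM_dk$ linear conditions on $q\in\cP_d$. They have a nonzero solution for $k=\lfloor c\,l_d/M_d\rfloor$, with $c$ small. By hypothesis, $k/d\to\infty$.

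Let $U$ be a closed ball, and normalize $q$ so that $\osc_Uq=1$. By (F1) and the double zero, $|q(z)|\le C_U^d|z|^2$ on a fixed complex ball that contains all these trajectories. The Schwarz lemma gives $|q(\varphi_t(y))|\le C_U^d2^{-k}|y|^2$ for $|t|\le2t_0$. By Cauchy's estimate in $t$,
\[
|\cL q(x)|\le C_U^d\,2^{-k}|x|^2\qquad\text{on the arcs.}
\]
For large $d$, Lemma \ref{l:peak} therefore applies with $\varepsilon=e^{-k/2}$ and $\omega=|x|^2$. Under \eqref{e:nd}, it also applies with $\omega=|u^*|^2$. The separation is at least $c/k$, so $|X_d|\le Ck^n$. For a small $\delta$ that does not depend on $U$, the lemma gives an oscillation of at least $A_d=e^{k/4}$.

Finally, apply Lemma \ref{l:def} to the countable family of closed balls with rational centers and radii on which $u_i^*$ has no zero. Every open ball contains one of them, and $d^{-9}e^{k/4}\ge\exp(c\,l_d/M_d)$ for large $d$.
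\end{proof}

\end{document}
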